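\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\dn}{\delta_{\mathfrak{n}}}
\newcommand{\vp}{\varpi}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ha}{\widehat{\alpha}}
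\newcommand{\kv}{\kappa_{\mathrm v}}
\newcommand{\ks}{\kappa_{\mathrm s}}
\newcommand{\ev}{\varepsilon^{\mathrm v}_N}
\newcommand{\es}{\varepsilon^{\mathrm s}_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ih}[2]{\langle #1,#2\rangle_{\mathbb{H}}}
\newcommand{\br}[1]{[\![#1]\!]}

\begin{document}
\title{Equilibrium pricing with cooperative and non-cooperative populations:\\ arbitrary population ratios and sharp convergence exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Fujii's model of a market in which $N$ cooperative agents, directed by a planner, trade $n$ securities with a population of price takers. The price takers have quadratic costs. The cooperative agents have convex costs whose derivatives are Lipschitz for the $2$-Wasserstein distance. We show that the finite-agent and mean-field equilibria exist uniquely for every ratio of the two population sizes, which removes the smallness condition required so far. For bounded ratios we then determine the worst-case exponents of convergence. With square integrable data, the optimal cost converges at rate $N^{-1/2}$, and for $n\ge3$ the mean-square error of the price, the controls and the positions is $O(N^{-1/2-1/n})$. With third moments, the two exponents become $\min\{\frac34,\frac12+\frac2n\}$ and $\min\{1,\frac23+\frac2{3n},\frac12+\frac2n\}$, up to logarithmic factors when $n=2$ or $8$. Examples with zero volatility show that none of these exponents can be raised under the stated assumptions.
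\end{abstract}

\section{Introduction}
The price of a security has to balance the orders of many firms, each of which solves its own optimization problem. Mean-field models replace this large system by one representative firm for each population. Such a model is useful when it is well posed and when its price is close to the one that clears the finite market. We study these two questions for a market in which some of the firms act together.

Mean-field price formation under a market clearing condition was developed by Gomes \& Sa\'ude~\cite{GS} and, with common noise, by Fujii \& Takahashi~\cite{FT1,FT2,FT3}. Later work treats, for example, asymmetric information~\cite{CFFL} and default risk~\cite{Sek}. Our starting point is the model of Fujii~\cite{F}. There, $N_1=N$ agents follow a central planner, who anticipates the reaction of $N_2$ price takers. Under convexity assumptions, Theorems~3.4, 4.3 and 5.1 of \cite{F} give unique finite-agent and mean-field equilibria and strong convergence, \emph{provided that $N_1/N_2$ is small enough}. The error of the optimal cost and the mean-square errors of the price, the controls and the positions are all bounded there by a multiple of
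\begin{equation}\label{old}
\varepsilon_N=\max\Bigl(N^{-1/2},\ \sup_{t\le T}\E\bigl[W_2(\mu^N_t,\mu_t)^2\bigr]^{1/2}\Bigr).
\end{equation}
Here $\mu^N_t$ is the empirical measure of $N$ conditionally independent mean-field positions with conditional law $\mu_t$. With $n$ securities, $\varepsilon_N$ is at least of order $N^{-1/n}$ if the initial position has a bounded density.

Much is now known about rates in related problems without market clearing. For mean-field control, the value converges at rate $1/N$ when the limiting value function is smooth~\cite{GPW}, and locally in a region of strong regularity for smooth data~\cite{CJMS}. Jackson \& Lacker~\cite{JL} obtain $1/N$ for displacement convex costs with bounded second derivatives, without common noise. For costs that are only $W_1$-Lipschitz, the work of Daudin et al.~\cite{DDJ} and Munoz~\cite{Mun} gives the optimal rate $N^{-1/n}$ on the torus for $n\ge3$. For games with interaction through the controls, see Jackson \& M\'esz\'aros~\cite{JM} and Bayraktar \& Horikawa~\cite{BH}. The mean-square bound per player in \cite{JM} is $N^{-1/2}$ for $n<4$ and $N^{-2/n}$ for $n>4$. The costs in \cite{F} have $W_2$-Lipschitz first derivatives but need not have bounded second derivatives. To our knowledge, the optimal rates for this class have not been identified before.

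We improve the results of \cite{F} in three ways, under structural assumptions weaker than those made there (Assumptions~\ref{A2} and~\ref{A1}). First, both equilibria exist uniquely for \emph{every} population ratio (Theorems~\ref{th-finite} and~\ref{th-mf}). Second, suppose that the ratio stays below an arbitrary finite bound and that the inputs of the cooperative agents have moments of order $q\ge2$. Then the error of the optimal cost is $O(N^{-\kv})$ and the mean-square errors are $O(N^{-\ks})$ (Theorem~\ref{th-main}), where
\begin{equation}\label{exponents}
\begin{split}
\kv&:=\min\Bigl\{\frac34,\ \frac12+\frac2n,\ \frac32-\frac2q\Bigr\},\\
\ks&:=\min\Bigl\{1,\ \frac23+\frac2{3n},\ \frac12+\frac2n,\ 1+\frac1n-\frac1q,\ 2-\frac2q\Bigr\}.
\end{split}
\end{equation}
A logarithmic factor is added when two entries of a list attain its minimum. The main cases are as follows. The first row needs no integrability beyond that of \cite{F}.
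\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & cost: $\kv$ & mean-square errors: $\ks$\\ \hline
$q=2$, any $n$ & $1/2$ & $\min\{1,\,1/2+1/n\}$\\
$q\ge3$, $n\le2$ & $3/4$ & $1$\\
$q\ge3$, $2\le n\le8$ & $3/4$ & $2/3+2/(3n)$\\
$q\ge3$, $n\ge8$ & $1/2+2/n$ & $1/2+2/n$
\end{tabular}
\end{center}
In particular, all errors are $O(N^{-1/2})$ for any number of securities. If the measure derivatives are $W_1$-Lipschitz, both rates are $1/N$. Third, all these exponents are optimal in the worst case, even within the class of markets of \cite{F} (Theorem~\ref{th-sharp}). We do not claim that the logarithmic factors are optimal.

For existence, we replace the continuation method of \cite{F} by convex optimization. A variant of the monotonicity computation of \cite{FT2} shows that the aggregate demand operator of the price takers is invertible, so the price is an affine function of the planner's control. For convergence, we follow the comparison of cost functionals in Carmona \& Delarue~\cite{CD} and \cite{F}, but cancel the first-order effect of the clearing error exactly. As in \cite{JL}, what remains is a question about independent samples. Smooth functionals of such samples are treated in \cite{CST}. For our class we combine the dyadic decomposition of \cite{DSS,FG} with a martingale expansion and a Landau--Kolmogorov interpolation. The simpler martingale that reveals one sample at a time, which we also use, appears in Jourdain \& Tse~\cite{JT}.

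Section~\ref{sec-not} fixes the notation. Sections~\ref{sec-finite} and~\ref{sec-mf} solve the finite-agent and the mean-field models. Section~\ref{sec-conv} proves the convergence rates, and Section~\ref{sec-sharp} their optimality. Section~\ref{sec-end} discusses what remains open.

\section{Notations}\label{sec-not}
Fix $T>0$ and population sizes $\fn=(N_1,N_2)$. Put $N:=N_1$ and $\dn:=N_1/N_2$. The index $i$ runs over $1,\dots,N_1$ and the index $j$ over $1,\dots,N_2$. Averages over the two populations are denoted by $\fm_1$ and $\fm_2$. We work on a product space carrying independent Brownian motions $W^0,W^i,B^j$ and $\R^n$-valued initial positions $\xi^i,\eta^j$.
\begin{itemize}
\item $\FF^0$, $\FF^{1,i}$, $\FF^{2,j}$ and $\FF$ are the augmented filtrations generated by $W^0$, by $(W^0,\xi^i,W^i)$, by $(W^0,\eta^j,B^j)$ and by all inputs. We write $\E_t=\E[\,\cdot\,|\cF_t]$. Expectation and law given $\cF^0:=\cF^0_T$ are denoted by $\E^0$ and $\mathcal L^0$.
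\item The information processes $c^0,c^i,\fc^j$ take values in a Euclidean space. They are progressively measurable for the filtrations of $W^0$, $(\xi^i,W^i)$ and $(\eta^j,B^j)$, respectively. The triples $(\xi^i,W^i,c^i)$ are identically distributed, and so are the triples $(\eta^j,B^j,\fc^j)$. For a given constant $L\ge1$,
\[
\E\bigl[|\xi^1|^2+|\eta^1|^2\bigr]+\sup_{t\le T}\E\bigl[|c^0_t|^2+|c^1_t|^2+|\fc^1_t|^2\bigr]\le L.
\]
\item $\HH$ is the Hilbert space of square integrable, $\FF$-progressively measurable, $\R^n$-valued processes, with $\ih{\phi}{\psi}=\E\int_0^T\ip{\phi_t}{\psi_t}dt$ and norm $\|\cdot\|$. Its subspaces for the smaller filtrations are $\HH^0,\HH^{1,i},\HH^{2,j}$. On $\HH^N$ we use $\ip{\phi}{\psi}_N=\frac1N\sum_i\ih{\phi^i}{\psi^i}$ and its norm $\|\cdot\|_N$.
\item $\cP_p$ is the set of probability measures on $\R^n$ with $M_p(\mu):=(\int|v|^p\mu(dv))^{1/p}<\infty$, and $W_p$ is the Wasserstein distance. The symbol $\partial_\mu$ denotes the $L$-derivative~\cite[Chapter~5]{CDbook}.
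\end{itemize}
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$, $T$, the dimensions, the parameters $\lambda,q$ introduced below, and an upper bound for $\dn$.

We use three consequences of independence. First, $\E^0$ acts on $\HH$ as the orthogonal projection onto $\HH^0$. Second, $\E_t$ sends $\cF^{1,i}_T$-measurable variables to $\cF^{1,i}_t$-measurable ones, and likewise for $\FF^{2,j}$ and $\FF^0$. Third, if $\phi^i\in\HH^{1,i}$, then the processes $\phi^i-\E^0\phi^i$ are pairwise orthogonal. Hence
\begin{equation}\label{lln}
\|\fm_1(\phi)-\E^0\fm_1(\phi)\|^2\le N_1^{-1}\max_i\|\phi^i\|^2,
\end{equation}
and similarly for the second population. We also write $(\cI\phi)_t=\int_0^t\phi_sds$. The adjoint of $\cI$ on $\HH$ is $(\cI^*\phi)_t=\E_t\int_t^T\phi_sds$.

\begin{definition}\label{def-class}
Let $\cZ$ be a closed convex subset of a Euclidean space, or a whole separable Hilbert space. A continuously differentiable function $\Phi:\cZ\times\cP_2\to\R$ belongs to $\mathcal C_L(\cZ)$ if, for all arguments,
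\begin{align*}
|\partial_z\Phi(z,\nu)-\partial_z\Phi(z',\nu')|&\le L\bigl(|z-z'|+W_2(\nu,\nu')\bigr),\\
|\partial_\mu\Phi(z,\nu)(v)-\partial_\mu\Phi(z',\nu')(v')|&\le L\bigl(|z-z'|+W_2(\nu,\nu')+|v-v'|\bigr).
\end{align*}
It is \emph{$W_1$-regular} if the second inequality also holds with $W_1$ in place of $W_2$. For functions of $\nu$ alone we write $\mathcal C_L$.
\end{definition}

\section{Price formation in a finite-agent market}\label{sec-finite}
The model is that of \cite[Section~3]{F}. We first compute the demand of the price takers, then the clearing price for given orders of the cooperative agents, and finally the planner's optimum.

\subsection{Problem for the non-cooperative agents}
\subsubsection{Problem description}
Agent $j$ regards the price $\vp\in\HH$ as given. She chooses a trading rate $\alpha\in\HH$ to minimize
\begin{equation}\label{cost2}
\E\Bigl[\int_0^T\Bigl(\ip{\alpha_t}{\vp_t}+\frac12\ip{\alpha_t}{\Lambda_t\alpha_t}-b_t\ip{x^j_t}{\vp_t}+\bar f^j_2(t,x^j_t)\Bigr)dt+g^j_2(x^j_T)\Bigr],
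\end{equation}
where her position follows
\[
dx^j_t=\bigl(\alpha_t+\rho_2(t)\vp_t+l^j_2(t)\bigr)dt+\sigma^{j,0}_2(t)dW^0_t+\sigma^j_2(t)dB^j_t,\qquad x^j_0=\eta^j.
\]
The terms other than $\alpha$ describe the orders of her clients. A superscript $j$ on a coefficient means that a measurable function, common to the population, is evaluated at $(c^0_t,\fc^j_t)$, or at $(c^0_T,\fc^j_T)$ for terminal data.

\begin{assumption}\label{A2}
{\rm(i)} $\Lambda,\rho_2,b$ are $\FF^0$-progressively measurable. The matrix $\Lambda$ is symmetric with $L^{-1}I\le\Lambda\le LI$, and the scalars satisfy $0\le\rho_2\le L$ and $|b|\le L$.\\
{\rm(ii)} $\partial_x\bar f^j_2(t,x)=c^j_f(t)x+h^j_f(t)$ and $\partial_xg^j_2(x)=c^j_gx+h^j_g$, with symmetric matrices $0\le c^j_f,c^j_g\le LI$.\\
{\rm(iii)} The functions $l_2,\sigma^0_2,\sigma_2,h_f,h_g$ are bounded by $L(1+|c^0|+|\fc|)$. At $x=0$, the functions $\bar f_2,g_2$ are bounded by $L(1+|c^0|^2+|\fc|^2)$.\\
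{\rm(iv)} $b_t^2I\le4\rho_2(t)c^j_f(t)$.
\end{assumption}

\subsubsection{Solving the individual problem}
Define a bounded, self-adjoint, non-negative operator on $\HH$ by
\[
(\cQ^j\phi)_t:=\E_t\Bigl[c^j_g(\cI\phi)_T+\int_t^Tc^j_f(s)(\cI\phi)_sds\Bigr].
\]
Let $x^{j,\circ}$ be the position for $\alpha=\vp=0$, and put $y^{j,\circ}_t:=\E_t[\partial_xg^j_2(x^{j,\circ}_T)+\int_t^T\partial_x\bar f^j_2(s,x^{j,\circ}_s)ds]$. The cost \eqref{cost2} is a strongly convex quadratic function of $\alpha$. Its gradient is $\Lambda\alpha+\vp+y^j$, where
\begin{equation}\label{xy}
x^j=x^{j,\circ}+\cI(\alpha+\rho_2\vp),\qquad y^j=y^{j,\circ}+\cQ^j(\alpha+\rho_2\vp)-\cI^*(b\vp).
\end{equation}
The process $y^j$ is the usual adjoint process. The unique optimal control is therefore
\begin{equation}\label{demand}
\ha^j(\vp)=a^j-K^j\vp,
\end{equation}
where
\[
a^j:=-(\Lambda+\cQ^j)^{-1}y^{j,\circ},\qquad K^j:=(\Lambda+\cQ^j)^{-1}(I+\cQ^j\rho_2-\cI^*b).
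\]
We have $\|a^j\|+\|K^j\|\le C$. Each operator in these formulas, and its adjoint, preserves $\HH^{2,j}$. Thus $a^j\in\HH^{2,j}$, and both $K^j$ and $(K^j)^*$ map $\HH^0$ into $\HH^{2,j}$.

\begin{lemma}\label{lem-coercive}
Under Assumption~\ref{A2}, $\ih{(I+\rho_2\Lambda)K^j\vp}{\vp}\ge c\|\vp\|^2$ for all $\vp\in\HH$.
\end{lemma}
\begin{proof}
Denote the left side by $\mathcal E$. Put $\alpha=-K^j\vp$ and $x=\cI(\alpha+\rho_2\vp)$. Then
\begin{equation}\label{hom}
(I-\cI^*b)\vp=-\Lambda\alpha-\cQ^j(\alpha+\rho_2\vp).
\end{equation}
Pairing this equation with $\alpha+\rho_2\vp$ gives
\[
\mathcal E=\ih{\Lambda\alpha}{\alpha}+\E\ip{c^j_gx_T}{x_T}+\E\int_0^T\bigl(\rho_2|\vp|^2+\ip{c^j_fx}{x}-b\ip{\vp}{x}\bigr)dt.
\]
By condition (iv), the last integrand is at least $\zeta^2$, where $\zeta:=\sqrt{\rho_2}\,|\vp|-\ip{c^j_fx}{x}^{1/2}$. So $\|\alpha\|^2+\E\int_0^T\zeta_t^2dt\le C\mathcal E$. Since $\rho_2|\vp|\le C(|\zeta|+|x|)$, Gronwall's inequality yields $\|x\|^2\le C\mathcal E$, and then $\|\rho_2\vp\|^2\le C\mathcal E$. The right side of \eqref{hom} thus has squared norm at most $C\mathcal E$. Finally, $\|(b\cI)^k\|\le(LT)^k/k!$, so $I-\cI^*b=(I-b\cI)^*$ has an inverse of norm at most $e^{LT}$.
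\end{proof}

\subsubsection{Market clearing for given orders of the first population}
Let $\beta=(\beta^i)\in\HH^N$ be the trading rates of the cooperative agents. A price $\vp\in\HH$ \emph{clears the market} if $\sum_j\ha^j(\vp)+\sum_i\beta^i=0$. Put $K_\fn:=N_2^{-1}\sum_jK^j$.

\begin{theorem}\label{th-clearing}
Under Assumption~\ref{A2}, $K_\fn$ is invertible and $\|K_\fn^{-1}\|\le C$. For every $\beta\in\HH^N$, the unique clearing price is
\begin{equation}\label{price}
\vp(\beta)=K_\fn^{-1}\bigl(\fm_2(a)+\dn\fm_1(\beta)\bigr).
\end{equation}
\end{theorem}
\begin{proof}
The multiplier $I+\rho_2\Lambda$ is bounded, has a bounded inverse, and does not depend on $j$. Averaging Lemma~\ref{lem-coercive} over $j$ shows that $(I+\rho_2\Lambda)K_\fn$ is coercive. The Lax--Milgram theorem gives the first claim, and \eqref{demand} gives the second.
\end{proof}

\subsection{Problem for the cooperative agents}
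\subsubsection{Problem description}
Let $A_1\subset\R^n$ be closed and convex, and let $\mathbb A$ be the set of $A_1$-valued elements of $\HH$. For $\beta\in\mathbb A^N$, the position of agent $i$ follows
\begin{equation}\label{state}
dX^i_t=\bigl(\beta^i_t+\rho_1(t)\vp_t+l^i_1(t)\bigr)dt+\sigma^{i,0}_1(t)dW^0_t+\sigma^i_1(t)dW^i_t,\qquad X^i_0=\xi^i,
\end{equation}
with $\vp=\vp(\beta)$. The superscript $i$ on a coefficient means evaluation at $(c^0,c^i)$. We group the arguments of the running cost as $z=(x,\vp,\beta)\in\cZ_1:=\R^{2n}\times A_1$. With $z^i=(X^i,\vp,\beta^i)$ and $\nu^N_t=\frac1N\sum_i\delta_{X^i_t}$, set
\[
J^i_1(\beta):=\E\Bigl[\int_0^Tf^i_1(t,z^i_t,\nu^N_t)dt+g^i_1(X^i_T,\nu^N_T)\Bigr],\qquad J_N(\beta):=\frac1N\sum_iJ^i_1(\beta).
\]
An \emph{equilibrium} consists of a minimizer $\hb^\fn$ of $J_N$ on $\mathbb A^N$, the price $\vp^\fn=\vp(\hb^\fn)$, and the responses $\ha^j(\vp^\fn)$.

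\begin{assumption}\label{A1}
{\rm(i)} $A_1$ contains a point $\beta_0$ with $|\beta_0|\le L$. The scalar process $\rho_1$ is $\FF^0$-progressively measurable with $|\rho_1|\le L$. The functions $l_1,\sigma^0_1,\sigma_1$ are bounded by $L(1+|c^0|+|c|)$.\\
{\rm(ii)} For each $(t,c^0,c)$, we have $f_1\in\mathcal C_L(\cZ_1)$ and $g_1\in\mathcal C_L(\R^n)$. With $\ell=1+|z|+M_2(\mu)+|c^0|+|c|$,
\[
|f_1|\le L\ell^2,\qquad|\partial_zf_1|\le L\ell,\qquad|\partial_\mu f_1(v)|\le L(\ell+|v|),
\]
and the same holds for $g_1$ with $x$ in place of $z$.\\
{\rm(iii)} There is $\lambda>0$ such that, for each $(t,c^0,c)$, all $z,z'\in\cZ_1$ and all square integrable $Y,Y'$ with laws $\mu,\mu'$,
\[
f_1(z',\mu')-f_1(z,\mu)-\ip{\partial_zf_1(z,\mu)}{z'-z}-\E\ip{\partial_\mu f_1(z,\mu)(Y)}{Y'-Y}\ge\frac\lambda2|\beta'-\beta|^2.
\]
The same inequality holds for $g_1$ in $(x,\mu)$, with zero on the right.
\end{assumption}

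\begin{remark}
After enlarging $L$, Assumptions~3.2 and 3.3 of \cite{F} imply ours. We do not need strong convexity in the positions or in the price, nor a positive lower bound on $\rho_2$.
\end{remark}

\subsubsection{Existence of the optimal solution}
\begin{theorem}\label{th-finite}
Under Assumptions~\ref{A2} and~\ref{A1}, the finite-agent market has a unique equilibrium for all $N_1,N_2\ge1$.
\end{theorem}
\begin{proof}
Take two families of points $z^i$ and $z^i+\Delta z^i$ in $\cZ_1$. Let $\nu,\nu'$ be the empirical measures of their first components. Coupling $\nu$ and $\nu'$ by a uniformly chosen index, we get from Assumption~\ref{A1} that
\begin{equation}\label{taylorN}
\begin{split}
\frac\lambda2\sum_i|\Delta\beta^i|^2\le\sum_i\Bigl[&f^i_1(t,z^i+\Delta z^i,\nu')-f^i_1(t,z^i,\nu)-\ip{\partial_zf^i_1(t,z^i,\nu)}{\Delta z^i}\\
&-\frac1N\sum_{k=1}^N\ip{\partial_\mu f^k_1(t,z^k,\nu)(x^i)}{\Delta x^i}\Bigr]\le C\sum_i|\Delta z^i|^2.
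\end{split}
\end{equation}
The same holds for $g_1$ with zero on the left.

By \eqref{price}, a change $\Delta\beta$ of the control produces the changes $\Delta\vp=\dn K_\fn^{-1}\fm_1(\Delta\beta)$ and $\Delta X^i=\cI(\Delta\beta^i+\rho_1\Delta\vp)$. Evaluate all derivatives along the state generated by $\beta$, and put
\begin{gather*}
P^i_t=\E_t\Bigl[\partial_xg^i_1+\frac1N\sum_k\partial_\mu g^k_1(X^i_T)+\int_t^T\Bigl(\partial_xf^i_1+\frac1N\sum_k\partial_\mu f^k_1(X^i_s)\Bigr)ds\Bigr],\\
\Gamma^i=\partial_\vp f^i_1+\rho_1P^i,\qquad\nabla J_N(\beta)^i=\partial_\beta f^i_1+P^i+\dn(K_\fn^*)^{-1}\fm_1(\Gamma).
\end{gather*}
Integrating \eqref{taylorN} and using Fubini's theorem, we obtain
\[
\frac\lambda2\|\Delta\beta\|_N^2\le J_N(\beta+\Delta\beta)-J_N(\beta)-\ip{\nabla J_N(\beta)}{\Delta\beta}_N\le C\|\Delta\beta\|_N^2.
\]
Thus $J_N$ is continuous and strongly convex on the non-empty closed convex set $\mathbb A^N$. It has a unique minimizer, characterized by
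\begin{equation}\label{VIN}
\ip{\nabla J_N(\hb^\fn)}{\beta-\hb^\fn}_N\ge0\qquad\text{for all }\beta\in\mathbb A^N.\qedhere
\end{equation}
\end{proof}

\begin{remark}\label{rem-fbsde}
The adjoint system of \cite[Theorem~3.4]{F} is also uniquely solvable for every ratio. Besides the states and $P^i$, it contains processes $p^j$ and $r^j=\cI\dot r^j$ satisfying
\[
p^j=-\cQ^j\dot r^j,\qquad\dot r^j=\Lambda^{-1}p^j+\psi,\qquad\psi=(\rho_2I-\Lambda^{-1})\fm_2(p)+b\,\fm_2(r)+\dn\fm_1(\Gamma).
\]
The first two equations give $\dot r^j=(\Lambda+\cQ^j)^{-1}\Lambda\psi$, so $(K^j)^*\Lambda\psi=\psi-(\rho_2I-\Lambda^{-1})p^j-br^j$. The third is then equivalent to $K_\fn^*\Lambda\psi=\dn\fm_1(\Gamma)$. The $\beta^i$-derivative of the Hamiltonian in \cite{F} is $\partial_\beta f^i_1+P^i+\Lambda\psi=\nabla J_N(\beta)^i$. Hence that system is equivalent to \eqref{VIN}.
\end{remark}

\section{Mean-field equilibrium}\label{sec-mf}
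\subsection{Mean-field problem}
Fix representative agents $(i,j)$. For $\beta\in\mathbb A\cap\HH^{1,i}$, the mean-field price is the process $\pi\in\HH^0$ satisfying $\E^0[\ha^j(\pi)]+\dn\E^0[\beta]=0$. Equivalently, $\pi=-\E^0[y^j]+\dn\Lambda\E^0[\beta]$, which is the definition in \cite[Section~4]{F}.

Let $K$ be the restriction of $\E^0K^j$ to $\HH^0$. By symmetry it does not depend on $j$, and its adjoint is the restriction of $\E^0(K^j)^*$. Lemma~\ref{lem-coercive} shows that $(I+\rho_2\Lambda)K$ is coercive on $\HH^0$. Thus $\|K^{-1}\|\le C$, and the price is uniquely given by
\begin{equation}\label{mfprice}
\pi=K^{-1}\bigl(\E^0[a^j]+\dn\E^0[\beta]\bigr).
\end{equation}
Let $X^i$ solve \eqref{state} with control $\beta$ and price $\pi$. From now on, $z^i=(X^i,\pi,\beta)$ and $\mu_t=\mathcal L^0(X^i_t)$. The planner minimizes
\[
\cJ(\beta):=\E\Bigl[\int_0^Tf^i_1(t,z^i_t,\mu_t)dt+g^i_1(X^i_T,\mu_T)\Bigr]
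\]
over $\mathbb A\cap\HH^{1,i}$. A minimizer, its price and the response of the price taker form a \emph{mean-field equilibrium}.

\subsection{Existence of mean-field equilibrium}
In the rest of the paper, $P^i$ and $\Gamma^i$ denote the following mean-field quantities:
\begin{equation}\label{adjoint}
\begin{gathered}
\Psi_t(v):=\E^0[\partial_\mu f^i_1(t,z^i_t,\mu_t)(v)],\qquad\Psi^g(v):=\E^0[\partial_\mu g^i_1(X^i_T,\mu_T)(v)],\\
P^i_t:=\E_t\Bigl[\partial_xg^i_1(X^i_T,\mu_T)+\Psi^g(X^i_T)+\int_t^T\bigl(\partial_xf^i_1(s,z^i_s,\mu_s)+\Psi_s(X^i_s)\bigr)ds\Bigr],\\
\Gamma^i:=\partial_\vp f^i_1(\cdot,z^i,\mu)+\rho_1P^i,\qquad\theta:=(K^*)^{-1}\E^0[\Gamma^i],\\
D^i:=\partial_\beta f^i_1(\cdot,z^i,\mu)+P^i+\dn\theta.
\end{gathered}
\end{equation}

\begin{theorem}\label{th-mf}
Under Assumptions~\ref{A2} and~\ref{A1}, there is a unique mean-field equilibrium for every $\dn>0$. At its control $\hb^i$,
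\begin{equation}\label{VI}
\ih{D^i}{\beta-\hb^i}\ge0\qquad\text{for all }\beta\in\mathbb A,
\end{equation}
and
\begin{equation}\label{apriori}
\|\hb^i\|+\|\pi\|+\|\Gamma^i\|+\|\theta\|+\E\sup_{t\le T}|X^i_t|^2\le C.
\end{equation}
\end{theorem}
\begin{proof}
A change $\Delta\beta$ of the control gives $\Delta\pi=\dn K^{-1}\E^0[\Delta\beta]$ and $\Delta X^i=\cI(\Delta\beta+\rho_1\Delta\pi)$. Apply Assumption~\ref{A1} with the coupling $\mathcal L^0(X^i_t,X^i_t+\Delta X^i_t)$. By Fubini's theorem, the first-order terms add up to
\[
\ih{\partial_\beta f^i_1+P^i}{\Delta\beta}+\ih{\Gamma^i}{\Delta\pi}=\ih{D^i}{\Delta\beta}.
\]
The remainder lies between $\frac\lambda2\|\Delta\beta\|^2$ and $C\|\Delta\beta\|^2$. So there is a unique minimizer, and \eqref{VI} holds for $\beta\in\mathbb A\cap\HH^{1,i}$. For general $\beta\in\mathbb A$, the projection $\E[\beta_t|\cF^{1,i}_t]$ is $A_1$-valued. Since $D^i\in\HH^{1,i}$, \eqref{VI} follows.

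By strong convexity, $\lambda\|\hb^i-\beta_0\|$ is at most the norm of the gradient at the constant control $\beta_0$, which is at most $C$. The other bounds follow from \eqref{mfprice}, \eqref{state} and linear growth.
\end{proof}

The computation of Remark~\ref{rem-fbsde} also applies here, with averages replaced by $\E^0$. From now on, \eqref{adjoint} is evaluated at the optimum. By uniqueness and symmetry, $\pi,\mu,\theta,\Psi,\Psi^g$ do not depend on $i$, and the triples $(X^i,\hb^i,c^i)$ are i.i.d.\ given $\cF^0$.

The rates will depend on the following condition, in which $q\in[2,\infty)$:
\begin{equation}\label{Mq}
\E|\xi^1|^q+\sup_{t\le T}\E\bigl[|c^0_t|^q+|c^1_t|^q\bigr]\le L.\tag{M$_q$}
\end{equation}
For $q=2$ it is already part of the setting.

\begin{lemma}\label{lem-moment}
Under Assumptions~\ref{A2}, \ref{A1} and \eqref{Mq}, we have $\sup_{t\le T}\E[M_q(\mu_t)^2]\le C$.
\end{lemma}
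\begin{proof}
We drop the index $i$. The map $v\mapsto\partial_\mu f_1(z,\nu)(v)$ is monotone. To see this, apply Assumption~\ref{A1}(iii) in both directions to $(1-\epsilon)\nu+\epsilon\delta_v$ and $(1-\epsilon)\nu+\epsilon\delta_{v'}$, moving only the added atom. Add the two inequalities, divide by $\epsilon$, and let $\epsilon\to0$. The same holds for $g_1$, so $\Psi_t$ and $\Psi^g$ are monotone. Put
\begin{gather*}
F_t(x,\beta)=\partial_xf_1(t,(x,\pi_t,\beta),\mu_t)+\Psi_t(x),\qquad V_t(x,\beta)=\partial_\beta f_1(t,(x,\pi_t,\beta),\mu_t)+\dn\theta_t,\\
G(x)=\partial_xg_1(x,\mu_T)+\Psi^g(x).
\end{gather*}
Then $G$ is monotone, and $\ip{\Delta F_t}{\Delta x}+\ip{\Delta V_t}{\Delta\beta}\ge\lambda|\Delta\beta|^2$ for any two arguments. Also $|F_t|+|V_t|\le C(|x|+|\beta|+d_t+|c_t|)$, where
\[
d_t:=1+M_2(\mu_t)+|\pi_t|+|\theta_t|+\E^0|\hb_t|+|c^0_t|.
\]
Define
\[
\Xi^0:=1+M_2(\mu_T)^2+|c^0_T|^2+\int_0^Td_s^2ds,\qquad\Xi^1:=|c_T|^2+\int_0^T|c_s|^2ds.
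\]
The variable $\Xi^0$ is $\cF^0$-measurable with $\E\Xi^0\le C$, and $\E[(\Xi^1)^{q/2}]\le C$.

Testing \eqref{VI} with controls equal to $\beta_0$ on a progressive set and to $\hb$ elsewhere gives
\begin{equation}\label{pointwise}
\ip{V_s(X_s,\hb_s)+P_s}{\phi_s}\le0\quad\text{a.e., where }\phi:=\hb-\beta_0.
\end{equation}
Fix $t$ and put $X'_s=X_s-\int_t^s\phi_udu$ for $s\ge t$. By \eqref{state}, $\E_t|X'_s|^2\le CU_t$, where $U_t:=|X_t|^2+\E_t[\Xi^0+\Xi^1]$. Integrate \eqref{pointwise} over $[t,T]$, take $\E_t$, and insert the definition of $P$. Monotonicity then yields
\[
\lambda\E_t\int_t^T|\phi_s|^2ds\le-\E_t\Bigl[\ip{G(X'_T)}{X_T-X'_T}+\int_t^T\bigl(\ip{F_s(X'_s,\beta_0)}{X_s-X'_s}+\ip{V_s(X'_s,\beta_0)}{\phi_s}\bigr)ds\Bigr].
\]
By the Cauchy--Schwarz inequality, $\E_t\int_t^T|\phi_s|^2ds\le CU_t$. Consequently $\E_t|X_s|^2\le CU_t$ for $s\ge t$, and $|P_t|^2\le CU_t$.

Next, \eqref{pointwise} gives $\lambda|\phi_t|\le|V_t(X_t,\beta_0)+P_t|$. Therefore
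\[
|\hb_t+\rho_1(t)\pi_t|\le C(|X_t|+k^0_t+k^1_t),\qquad k^0_t:=d_t+(\E_t\Xi^0)^{1/2},\quad k^1_t:=|c_t|+(\E_t\Xi^1)^{1/2}.
\]
Gronwall's inequality and the Burkholder--Davis--Gundy inequality show that $\sup_t|X_t|\le C\int_0^Tk^0_sds+Y$ with $\E|Y|^q\le C$. The first term is $\cF^0$-measurable and bounded in $L^2$. Hence $M_q(\mu_t)\le C\int_0^Tk^0_sds+(\E^0|Y|^q)^{1/q}$, and the claim follows.
\end{proof}

\section{Convergence to the mean-field limit}\label{sec-conv}
Recall the two lists in \eqref{exponents}. Put $\ev:=N^{-\kv}$ if exactly one entry of the first list attains its minimum, and $\ev:=N^{-\kv}(1+\log N)^4$ otherwise. Define $\es$ in the same way from $\ks$ and the second list.

\subsection{Estimates for independent samples}
In this subsection, $\mu^N$ is the empirical measure of independent samples $Y^1,\dots,Y^N$ from a deterministic law $\mu\in\cP_q$. Constants depend only on $n,q,L$.

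\begin{lemma}\label{lem-taylor}
Let $F\in\mathcal C_L$. There is a continuous function $(\nu,v)\mapsto\varphi_\nu(v)$, of at most quadratic growth in $v$, such that
\[
\Bigl|F(\nu')-F(\nu)-\int\varphi_\nu\,d(\nu'-\nu)\Bigr|\le L\,\|Y'-Y\|_{L^1}\|Y'-Y\|_{L^2}
\]
whenever $Y,Y'$ have laws $\nu,\nu'\in\cP_2$. If $F$ is $W_1$-regular, the right side can be replaced by $L\|Y'-Y\|_{L^1}^2$.
\end{lemma}
\begin{proof}
Put $\ell_\nu(v,v')=\int_0^1\ip{\partial_\mu F(\nu)(v+s(v'-v))}{v'-v}ds$. With $Y_s=Y+s(Y'-Y)$,
\begin{equation}\label{ftc}
F(\nu')-F(\nu)=\int_0^1\E\ip{\partial_\mu F(\mathcal L(Y_s))(Y_s)}{Y'-Y}ds.
\end{equation}
Replacing $\mathcal L(Y_s)$ by $\nu$ gives $\E\ell_\nu(Y,Y')$, with an error bounded as stated. Formula \eqref{ftc} also shows that
\[
\ell_\nu(v,v')=\lim_{\epsilon\downarrow0}\epsilon^{-1}\bigl[F((1-\epsilon)\nu+\epsilon\delta_{v'})-F((1-\epsilon)\nu+\epsilon\delta_v)\bigr].
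\]
Hence $\ell_\nu(v,v')=\varphi_\nu(v')-\varphi_\nu(v)$ with $\varphi_\nu:=\ell_\nu(0,\cdot)$.
\end{proof}

Moving a mass $m$ over a distance $r$ therefore leaves a remainder of order $r^2m^{3/2}$. We will add up such remainders over all distances from the origin and all scales. For integers $l,k\ge0$, put
\[
p_l=2^{-ql},\quad\tau_{l,k}=\min\bigl\{p_l,(2^{nk}p_l/N)^{1/2}\bigr\},\quad w_{l,k}=2^{l-k}\tau_{l,k},\quad u_{l,k}=4^{l-k}(\tau_{l,k}p_l/N)^{1/2}.
\]

\begin{lemma}\label{lem-sums}
If $q>2$, then $\sum_{l,k}u_{l,k}\le C\ev$. For all $q\ge2$,
\[
\Bigl(\sum_{l,k}\min\{w_{l,k},u_{l,k}^{1/2}\}\Bigr)^2\le C\es,\qquad N^{-1}\le\es\le C\ev\le C'N^{-1/2}.
\]
\end{lemma}
\begin{proof}
The terms for $N=1$ and $N=2$ are comparable, so assume $N\ge2$. Set $(s,t)=(ql,nk)/\log_2N$. Then $\tau_{l,k}=N^{-h}$, $w_{l,k}^2=N^{-E_w}$ and $u_{l,k}=N^{-E_u}$, where
\begin{equation}\label{EE}
h=\max\Bigl\{s,\frac{1+s-t}2\Bigr\},\qquad E_w=\frac{2t}n-\frac{2s}q+2h,\qquad E_u=\frac{2t}n-\frac{2s}q+\frac{1+s+h}2.
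\end{equation}
On the quadrant $s,t\ge0$, the function $E_u$ is affine on either side of the line $s+t=1$. The vertices of these two pieces are $(0,0),(0,1),(1,0)$, and the values of $E_u$ there form the first list in \eqref{exponents}.

For $\max(E_w,E_u)$ we cut further along $3h=1+s$. This is the line $3t=1+s$ where $s+t\le1$, and the line $s=\frac12$ where $s+t\ge1$. The vertices are now
\begin{equation}\label{vertices}
(0,0),\quad(0,\tfrac13),\quad(0,1),\quad(\tfrac12,\tfrac12),\quad(1,0),
\end{equation}
and the values there form the second list.

Let $E$ be $\max(E_w,E_u)$, or $E_u$ if $q>2$. Since $h\ge s$, we have $E\ge c(s+t)$. Each piece is the convex hull of its vertices plus a cone, and $E$ increases at a positive rate along that cone. So the minimum $\kappa$ of $E$ is attained at a vertex, and $E\ge\kappa+c(s+t-C)^+$. If only one vertex $\zeta$ attains the minimum, then $E\ge\kappa+c|(s,t)-\zeta|$. Our lattice has mesh of order $1/\log N$. For $\alpha\in\{\frac12,1\}$, the sum of $N^{-\alpha E}$ over it is thus at most $CN^{-\alpha\kappa}(\log N)^2$, and at most $CN^{-\alpha\kappa}$ if the minimizing vertex is unique. This proves the bounds on both sums.

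If $q=2$, then $\ks>\kv=\frac12$ and $\ev=N^{-1/2}$. If $q>2$, then $\ks\ge\kv>\frac12$. In case of equality, every minimizer of $\max(E_w,E_u)$ also minimizes $E_u$, so a logarithm in $\es$ forces one in $\ev$. The last chain of inequalities follows.
\end{proof}

Since $A_1$ is an arbitrary closed convex set, we measure errors of gradients only in feasible directions. For $\cZ$ as in Definition~\ref{def-class} and $z\in\cZ$, put
\[
\br{e}_z:=\sup_{z'\in\cZ}\bigl\{|\ip{e}{z'-z}|-|z'-z|^2\bigr\}.
\]
Then $0\le\br{e}_z\le|e|^2/4$, and $\br{e}_z=|e|^2/4$ if $\cZ$ is the whole space. Using the point $z+\epsilon(z'-z)$ in the supremum gives
\begin{equation}\label{young}
|\ip{e}{z'-z}|\le\epsilon^{-1}\br{e}_z+\epsilon|z'-z|^2\qquad(z'\in\cZ,\ 0<\epsilon\le1).
\end{equation}
In particular, $\br{e+e'}_z\le2\br{e}_z+2\br{e'}_z$. If $U:\cZ\to\R$ has a $2L$-Lipschitz gradient, then Taylor's formula gives $\epsilon|\ip{\partial U(z)}{z'-z}|\le2\sup|U|+L\epsilon^2|z'-z|^2$. Taking $\epsilon=1/L$, we obtain an inequality of Landau--Kolmogorov type:
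\begin{equation}\label{LK}
\br{\partial U(z)}_z\le2L\sup_\cZ|U|.
\end{equation}

\begin{lemma}\label{lem-sample}
Let $\Phi\in\mathcal C_L(\cZ)$ and $z\in\cZ$. Then
\begin{align}
|\E\Phi(z,\mu^N)-\Phi(z,\mu)|&\le CM_q(\mu)^2\ev,\label{bias}\\
\E\br{\partial_z\Phi(z,\mu^N)-\partial_z\Phi(z,\mu)}_z&\le CM_q(\mu)^2\es.\label{grad}
\end{align}
If $\Phi$ is $W_1$-regular, both right sides can be replaced by $CM_2(\mu)^2/N$.
\end{lemma}
\begin{proof}
{\bf First step: the variance of the gradient.}
We may assume that $\cZ$ has non-empty interior. Otherwise we restrict to its affine hull and project the gradient, which does not change $\br{\cdot}_z$. The function $\Phi(z',\cdot)-\Phi(z,\cdot)$ has $L$-derivative bounded by $L|z'-z|$. By \eqref{ftc}, it is $L|z'-z|$-Lipschitz for $W_1$. Letting $z'\to z$ at interior points, and then using continuity in $z$, we find
\begin{equation}\label{W1lip}
|\partial_z\Phi(z,\nu)-\partial_z\Phi(z,\nu')|\le LW_1(\nu,\nu').
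\end{equation}
The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\operatorname{Var}Z\le\frac12\sum_k\E|Z-Z^{(k)}|^2$ for a square integrable function $Z$ of independent variables, where $Z^{(k)}$ is obtained by resampling the $k$th one. Applied in each coordinate and combined with \eqref{W1lip}, it gives
\[
\E|\partial_z\Phi(z,\mu^N)-\E\partial_z\Phi(z,\mu^N)|^2\le L^2M_2(\mu)^2/N.
\]
For \eqref{grad}, it thus remains to bound $\br{\E\partial_z\Phi(z,\mu^N)-\partial_z\Phi(z,\mu)}_z$.

\medskip\noindent
{\bf Second step: revealing one sample at a time.}
The measures $\nu_k=\frac1N\sum_{i\le k}\delta_{Y^i}+\frac{N-k}N\mu$ form a martingale from $\mu$ to $\mu^N$. The $k$th increment moves the mass $\mu/N$ to the point $Y^k$. For this coupling, the $L^1$ and $L^2$ displacements are at most $d_k/N$ and $d_k/\sqrt N$, where $d_k^2=\int|Y^k-v|^2\mu(dv)$. The linear term in Lemma~\ref{lem-taylor} has mean zero. Summing over $k$,
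\[
|\E\Phi(z,\mu^N)-\Phi(z,\mu)|\le2LM_2(\mu)^2N^{-1/2}.
\]
This is \eqref{bias} for $q=2$. In the $W_1$-regular case the same argument gives $2LM_2(\mu)^2/N$, uniformly in $z$. Together with \eqref{LK} and the first step, this proves the last assertion of the lemma.

\medskip\noindent
{\bf Third step: revealing one cell at a time.}
We may assume that $\mu$ has finite support. Indeed, conditional expectations of $Y^i$ on finer and finer finite partitions converge in $L^2$ and do not increase $M_q$. For fixed $N$, the estimates then pass to the limit. We may also assume $\varrho:=M_q(\mu)>0$.

Let $\mathcal B_l=(-2^l\varrho,2^l\varrho]^n$, $\mathcal S_0=\mathcal B_0$ and $\mathcal S_l=\mathcal B_l\setminus\mathcal B_{l-1}$. By Markov's inequality, $\mu(\mathcal S_l)\le Cp_l$. We form a tree of cells.
\begin{itemize}
\item The only cell of level $(l,0)$ is $\mathcal B_l$. Its children are the dyadic cubes of side $2^{l-1}\varrho$ that tile $\mathcal S_l$ and, if $l\ge1$, the cube $\mathcal B_{l-1}$.
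\item For $k\ge1$, the cells of level $(l,k)$ are the dyadic cubes of side $2^{l-k}\varrho$ in $\mathcal S_l$. Each has its $2^n$ dyadic subcubes as children.
\end{itemize}
We keep only a finite part of the tree. Its root is a cube $\mathcal B_{l_*}$ containing the support of $\mu$, and we go down far enough that every leaf contains at most one point of the support. Cells of measure zero are discarded.

Split the cells one at a time, in any deterministic order that treats parents before children. To the current partition associate the measure $\nu=\sum_Q\mu^N(Q)\mu(\cdot|Q)$. This is the conditional expectation of $\mu^N$ given the cell of each sample. We again obtain a martingale from $\mu$ to $\mu^N$.

Splitting $Q$ changes $\nu$ by $\sum_{Q'}d_{Q'}\mu(\cdot|Q')$, where $Q'$ runs over the children of $Q$ and
\[
d_{Q'}=\frac1N\sum_i\bigl(1_{Q'}(Y^i)-\mu(Q'|Q)1_Q(Y^i)\bigr).
\]
The summands are independent and centered, so $\E|d_{Q'}|\le2\mu(Q')$ and $\E d_{Q'}^2\le\mu(Q')/N$. The step moves the mass $m_Q=\frac12\sum_{Q'}|d_{Q'}|$ inside $Q$. Since $\sum_{Q'}d_{Q'}=0$, the mass $m_Q$ is at most the sum of $|d_{Q'}|$ with any one child omitted. When $Q=\mathcal B_l$ with $l\ge1$, we omit $\mathcal B_{l-1}$. The remaining children of the cells of level $(l,k)$ partition $\mathcal S_l$, and there are at most $C2^{nk}$ of them. Summing over the cells of this level gives
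\[
\sum_Q\E m_Q\le C\tau_{l,k},\qquad\sum_Q\E m_Q^2\le Cp_l/N.
\]
By the Cauchy--Schwarz inequality, $\sum_Q\E m_Q^{3/2}\le C(\tau_{l,k}p_l/N)^{1/2}$.

Let $\nu_Q^-$ and $\nu_Q^+$ be the measures just before and after splitting $Q$. We have $\operatorname{diam}Q\le C2^{l-k}\varrho$, and the linear term in Lemma~\ref{lem-taylor} again has mean zero. Hence, for each level $(l,k)$ and all $z\in\cZ$,
\begin{equation}\label{level}
\sum_Q\E W_1(\nu_Q^+,\nu_Q^-)\le C\varrho\,w_{l,k},\qquad\sum_Q\bigl|\E\Phi(z,\nu_Q^+)-\E\Phi(z,\nu_Q^-)\bigr|\le C\varrho^2u_{l,k}.
\end{equation}
The second estimate and Lemma~\ref{lem-sums} prove \eqref{bias} for $q>2$.

\medskip\noindent
{\bf Fourth step: the bias of the gradient.}
Call a level \emph{coarse} if $w_{l,k}^2\le u_{l,k}$, that is, if $\tau_{l,k}^3\le p_l/N$. Call it \emph{fine} otherwise. Every level $(l,0)$ is coarse, and $\tau_{l,k}$ is non-decreasing in $k$. So we may split all cells of coarse levels first. Let $\nu^*$ be the measure at that moment. By \eqref{W1lip} and \eqref{level},
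\[
|\E\partial_z\Phi(z,\nu^*)-\partial_z\Phi(z,\mu)|\le C\varrho\sum_{\rm coarse}w_{l,k}.
\]
The function $U=\E\Phi(\cdot,\mu^N)-\E\Phi(\cdot,\nu^*)$ has a $2L$-Lipschitz gradient, and $\sup|U|\le C\varrho^2\sum_{\rm fine}u_{l,k}$ by \eqref{level}. From \eqref{LK} we conclude that
\[
\br{\E\partial_z\Phi(z,\mu^N)-\partial_z\Phi(z,\mu)}_z\le C\varrho^2\Bigl[\Bigl(\sum_{\rm coarse}w_{l,k}\Bigr)^2+\sum_{\rm fine}u_{l,k}\Bigr]\le C\varrho^2\Bigl(\sum_{l,k}\min\{w_{l,k},u_{l,k}^{1/2}\}\Bigr)^2.
\]
Lemma~\ref{lem-sums} completes the proof.
\end{proof}

The constants above do not depend on the dimension of $\cZ$. This lets us treat the measure derivative as a gradient in an auxiliary variable.

\begin{lemma}\label{lem-Lder}
For $F\in\mathcal C_L$ and $N\ge2$,
\[
\E\int|\partial_\mu F(\mu^N)(v)-\partial_\mu F(\mu)(v)|^2\mu(dv)\le CM_q(\mu)^2\es.
\]
If $F$ is $W_1$-regular, the right side can be replaced by $CM_2(\mu)^2/N$.
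\end{lemma}
\begin{proof}
For $\sigma\in\cP_2$ and $\alpha\in[\frac13,\frac23]$, let $\cZ=L^2(\sigma;\R^n)$ and $\Phi(z,\nu)=F(\alpha z_\#\sigma+(1-\alpha)\nu)$. With $\partial_\mu F$ evaluated at this mixture, we have $\partial_z\Phi=\alpha\,\partial_\mu F\circ z$ and $\partial_\mu\Phi=(1-\alpha)\partial_\mu F$. Thus $\Phi\in\mathcal C_{2L}(\cZ)$, and $\Phi$ is $W_1$-regular if $F$ is. For $N/3\le N'\le N$, estimate \eqref{grad} at $z=\mathrm{id}$ gives
\begin{equation}\label{half}
\E\bigl\|\partial_\mu F(\alpha\sigma+(1-\alpha)\mu^{N'})-\partial_\mu F(\alpha\sigma+(1-\alpha)\mu)\bigr\|^2_{L^2(\sigma)}\le CM_q(\mu)^2\es,
\end{equation}
uniformly in $\sigma$.

Write $\mu^N=\alpha\mu'+(1-\alpha)\mu''$, where $\mu'$ is the empirical measure of the first $\lceil N/2\rceil$ samples and $\mu''$ that of the others. Put $\bar\mu=\alpha\mu'+(1-\alpha)\mu$. Apply \eqref{half} with $\sigma=\mu'$, conditionally on the first group. By exchangeability,
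\[
\E|\partial_\mu F(\mu^N)(Y^1)-\partial_\mu F(\bar\mu)(Y^1)|^2\le CM_q(\mu)^2\es.
\]
Now replace $Y^1$ inside the two measures by an independent copy, keeping $Y^1$ as the point of evaluation. Each measure moves by at most $2M_2(\mu)^2/N$ in expected squared $W_2$ distance. It follows that
\[
\E\|\partial_\mu F(\mu^N)-\partial_\mu F(\bar\mu)\|^2_{L^2(\mu)}\le CM_q(\mu)^2\es.
\]
The same bound for $\partial_\mu F(\bar\mu)-\partial_\mu F(\mu)$ is \eqref{half} with $\sigma=\mu$ and $1-\alpha$ in place of $\alpha$. The $W_1$-regular case is identical.
\end{proof}

\subsection{Comparison of the two markets}
We return to the mean-field equilibrium. Recall that $z^i=(X^i,\pi,\hb^i)$, and put $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$. Define
\begin{align*}
J^\circ&:=\frac1N\sum_i\E\Bigl[\int_0^Tf^i_1(t,z^i_t,\mu^N_t)dt+g^i_1(X^i_T,\mu^N_T)\Bigr],\\
e^i_t&:=\partial_zf^i_1(t,z^i_t,\mu^N_t)-\partial_zf^i_1(t,z^i_t,\mu_t),\\
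\bar e^i_t&:=\frac1N\sum_k\partial_\mu f^k_1(t,z^k_t,\mu^N_t)(X^i_t)-\Psi_t(X^i_t).
\end{align*}
Define $e^i_g$ and $\bar e^i_g$ in the same way from $g_1$ and $\Psi^g$.

\begin{proposition}\label{prop-consistency}
Under Assumptions~\ref{A2}, \ref{A1} and \eqref{Mq}, for $N\ge2$,
\[
|J^\circ-\cJ(\hb^i)|\le C\ev,\qquad\E\Bigl[\int_0^T\bigl(\br{e^i_t}_{z^i_t}+|\bar e^i_t|^2\bigr)dt+|e^i_g|^2+|\bar e^i_g|^2\Bigr]\le C\es.
\]
If $f_1,g_1$ are $W_1$-regular, both right sides can be replaced by $C/N$.
\end{proposition}
\begin{proof}
We treat $f_1$; the argument for $g_1$ is the same. Fix $t$, omit it from the notation, and condition on $\cF^0$. For a set $\Sigma$ of at most two indices, let $\mu^{N,\Sigma}$ be obtained from $\mu^N$ by replacing $X^k$, $k\in\Sigma$, with new independent samples $\widetilde X^k$ from $\mu$. Then
\begin{equation}\label{resample}
\E^0W_2(\mu^N,\mu^{N,\Sigma})^2\le4M_2(\mu)^2/N.
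\end{equation}
By \eqref{ftc} and linear growth,
\[
|f^i_1(z^i,\mu^N)-f^i_1(z^i,\mu^{N,\{i\}})|\le\frac CN\bigl(1+|z^i|+|\widetilde X^i|+M_2(\mu^N)+|c^0|+|c^i|\bigr)^2.
\]
If we also condition on the inputs of agent $i$, then $f^i_1$ and $z^i$ are fixed, while $\mu^{N,\{i\}}$ is the empirical measure of $N$ independent samples from $\mu$. Lemma~\ref{lem-sample} and \eqref{resample} therefore give
\[
\bigl|\E^0[f^i_1(z^i,\mu^N)-f^i_1(z^i,\mu)]\bigr|\le C\Xi\,\ev,\qquad\E^0\br{e^i}_{z^i}\le C\Xi\,\es,
\]
where $\Xi:=1+M_q(\mu)^2+|c^0|^2+\E^0[|z^i|^2+|c^i|^2]$.

Next, write
\[
\bar e^i=\frac1N\sum_k\bigl[\partial_\mu f^k_1(z^k,\mu^N)-\partial_\mu f^k_1(z^k,\mu)\bigr](X^i)+\frac1N\sum_k\bigl[\partial_\mu f^k_1(z^k,\mu)-\Psi\bigr](X^i).
\]
The terms with $k=i$ contribute at most $C\Xi/N^2$ in mean square. In the second sum, the other terms are independent and centered given the inputs of agent $i$, so they contribute at most $C\Xi/N$. In a term of the first sum with $k\ne i$, replace $\mu^N$ by $\mu^{N,\{i,k\}}$, using \eqref{resample}. Given the inputs of agent $k$, the point $X^i$ has law $\mu$ and is independent of this measure. Lemma~\ref{lem-Lder} applies with $F=f^k_1(z^k,\cdot)$, and we get $\E^0|\bar e^i|^2\le C\Xi\,\es$.

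Finally, $\E\int_0^T\Xi\,dt\le C$ by \eqref{apriori} and Lemma~\ref{lem-moment}. In the $W_1$-regular case, use the corresponding versions of the two lemmas.
\end{proof}

We can now prove the main theorem. A superscript $\fn$ marks the processes of the finite-agent equilibrium, and $x^j,y^j$ are the optimal processes \eqref{xy} for the price $\pi$.

\begin{theorem}\label{th-main}
Let Assumptions~\ref{A2} and~\ref{A1} hold, together with \eqref{Mq} for some $q\ge2$. For every $\bar\delta<\infty$ there is a constant $C$ such that, for all population sizes with $N=N_1\ge2$ and $N_1/N_2\le\bar\delta$, and all $i,j$,
\begin{align*}
{\rm(i)}\quad&|J^i_1(\hb^\fn)-\cJ(\hb^i)|\le C\ev,\\
{\rm(ii)}\quad&\|\vp^\fn-\pi\|^2+\|\hb^{\fn,i}-\hb^i\|^2+\|\ha^j(\vp^\fn)-\ha^j(\pi)\|^2\le C\es,\\
{\rm(iii)}\quad&\E\sup_{t\le T}\bigl(|X^{\fn,i}_t-X^i_t|^2+|x^{\fn,j}_t-x^j_t|^2+|y^{\fn,j}_t-y^j_t|^2\bigr)\le C\es,\\
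{\rm(iv)}\quad&0\le J_N(\hb)-J_N(\hb^\fn)\le C\es,\qquad\text{where }\hb=(\hb^i)_{i\le N}.
\end{align*}
If $f_1$ and $g_1$ are $W_1$-regular, all right sides can be replaced by $C/N$, and $q=2$ suffices.
\end{theorem}
\begin{proof}
{\bf First step: two residuals.}
Put
\[
R_1:=\fm_2(a)-K_\fn\pi+\dn\fm_1(\hb),\qquad R_2:=\fm_1(\Gamma)-K_\fn^*\theta.
\]
The first is the excess demand in the finite market at the mean-field price. By \eqref{mfprice} and the definition of $\theta$, we have $\E^0R_1=\E^0R_2=0$. Moreover, $a^j$, $K^j\pi$ and $(K^j)^*\theta$ lie in $\HH^{2,j}$, while $\hb^i$ and $\Gamma^i$ lie in $\HH^{1,i}$. From \eqref{lln}, \eqref{apriori} and $1/N_2\le\bar\delta/N$,
\begin{equation}\label{residuals}
\|R_1\|^2+\|R_2\|^2\le C/N.
\end{equation}
Let $\beta\in\mathbb A^N$ be any control in the finite market. Let $\Delta z^i=(\Delta X^i,\Delta\vp,\Delta\beta^i)$ be the difference between the resulting position, price and control of agent $i$ and the mean-field triple $z^i$. Then
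\begin{equation}\label{differences}
K_\fn\Delta\vp=\dn\fm_1(\Delta\beta)+R_1,\qquad\Delta X^i=\cI(\Delta\beta^i+\rho_1\Delta\vp).
\end{equation}
Consequently,
\begin{equation}\label{distance}
\mathcal D(\beta):=\frac1N\sum_i\E\Bigl[\int_0^T|\Delta z^i_t|^2dt+|\Delta X^i_T|^2\Bigr]\le C\bigl(\|\Delta\beta\|_N^2+N^{-1}\bigr).
\end{equation}

\medskip\noindent
{\bf Second step: the first-order term.}
Apply \eqref{taylorN} and its analogue for $g_1$ at the points $z^i_t$ and $X^i_T$. This gives
\begin{equation}\label{expansion}
\frac\lambda2\|\Delta\beta\|_N^2\le J_N(\beta)-J^\circ-\ell(\beta)-\mathcal R(\beta)\le C\mathcal D(\beta),
\end{equation}
where
\[
\mathcal R(\beta):=\frac1N\sum_i\E\Bigl[\int_0^T\bigl(\ip{e^i_t}{\Delta z^i_t}+\ip{\bar e^i_t}{\Delta X^i_t}\bigr)dt+\ip{e^i_g+\bar e^i_g}{\Delta X^i_T}\Bigr]
\]
and $\ell(\beta)$ collects the first-order terms evaluated at $\mu$. By the definition of $P^i$ and \eqref{differences},
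\[
\ell(\beta)=\frac1N\sum_i\ih{\partial_\beta f^i_1(\cdot,z^i,\mu)+P^i}{\Delta\beta^i}+\ih{\fm_1(\Gamma)}{\Delta\vp}.
\]
Using $\fm_1(\Gamma)=R_2+K_\fn^*\theta$ and \eqref{differences}, we find
\[
\ih{\fm_1(\Gamma)}{\Delta\vp}=\ih{R_2}{\Delta\vp}+\dn\ih{\theta}{\fm_1(\Delta\beta)}+\ih{\theta}{R_1}.
\]
The last term vanishes, because $\theta\in\HH^0$ and $\E^0R_1=0$. Hence
\[
\ell(\beta)=\ip{D}{\Delta\beta}_N+\ih{R_2}{\Delta\vp}.
\]
By \eqref{young}, \eqref{residuals} and Proposition~\ref{prop-consistency}, for $0<\epsilon\le1$,
\begin{equation}\label{absorb}
|\ih{R_2}{\Delta\vp}|+|\mathcal R(\beta)|\le C\epsilon\,\mathcal D(\beta)+C\epsilon^{-1}\es.
\end{equation}

\medskip\noindent
{\bf Third step: conclusion.}
By \eqref{VI}, $\ip{D}{\Delta\beta}_N\ge0$. For a small fixed $\epsilon$, \eqref{distance}--\eqref{absorb} yield
\[
J_N(\beta)\ge J^\circ+\frac\lambda4\|\beta-\hb\|_N^2-C\es\qquad(\beta\in\mathbb A^N).
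\]
For $\beta=\hb$, the upper bound in \eqref{expansion} gives $J_N(\hb)\le J^\circ+C\es$. Therefore
\[
J^\circ+\frac\lambda4\|\hb^\fn-\hb\|_N^2-C\es\le J_N(\hb^\fn)\le J_N(\hb)\le J^\circ+C\es.
\]
This proves (iv) and shows that $\|\hb^\fn-\hb\|_N^2+|J_N(\hb^\fn)-J^\circ|\le C\es$.

The problem is invariant under permuting the cooperative agents together with their inputs, and its minimizer is unique. So $J^i_1(\hb^\fn)$ and $\|\hb^{\fn,i}-\hb^i\|$ do not depend on $i$. Now (i) follows from Proposition~\ref{prop-consistency} and $\es\le C\ev$. Claim (ii) follows from \eqref{distance} and \eqref{demand}. Claim (iii) follows from (ii), \eqref{xy}, \eqref{differences} and Doob's inequality. In the $W_1$-regular case, replace both rates by $1/N$ throughout.
\end{proof}

Part (iv) bounds the loss in the finite market when each cooperative agent uses only the common information and her own.

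\section{Optimality of the exponents}\label{sec-sharp}
Fix $n\ge1$, $q\ge2$ and a rational ratio $\dn>0$. In this section $N$ runs over the integers $N\ge2$ for which $N_2=N/\dn$ is an integer.

\subsection{A family of markets}
Take $T=1$ and let $A_1$ be the closed unit ball. Set all volatilities, as well as $l_1,l_2,\rho_1,b,c^0,\fc^j,\eta^j$, equal to zero. Let $\Lambda=I$, $\rho_2=1$ and $\bar f_2=g_2=\frac12|x|^2$. Let $\xi^i$ have law $\mu$, put $c^i_t=\xi^i$, and set
\begin{equation}\label{example}
f_1=\tfrac12\bigl(|x-c|^2+|\vp|^2+|\beta|^2\bigr),\qquad g_1=\tfrac12|x|^2-2\ip{x}{c}+|c|^2+\tfrac12M_2(\nu)^2+\Theta(\nu).
\end{equation}
Put $\epsilon=1/100$. Let $\mathcal M$ be the family of these markets for which $M_q(\mu)\le4\sqrt n$, $\Theta\in\mathcal C_\epsilon$, and
\[
\Theta(\mu)=0,\qquad\partial_\mu\Theta(\mu)=0\quad\mu\text{-a.e.}
\]
The lift of $\Theta$ has a $2\epsilon$-Lipschitz gradient, so the lift of $\frac12M_2^2+\Theta$ is convex. All markets in $\mathcal M$ therefore satisfy Assumptions~\ref{A2}, \ref{A1} and \eqref{Mq}, with $\lambda=1$ and a common $L$. They also satisfy the stronger structural assumptions of \cite{F}.

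At the zero control, $P^i,\Gamma^i,\theta,D^i$ in \eqref{adjoint} vanish. So $\hb^i=0$, $\pi=0$ and $\cJ(\hb^i)=0$. In the finite market, $\vp(\beta)=\dn K_\fn^{-1}\fm_1(\beta)$ and
\begin{equation}\label{JNexample}
J_N(\beta)=\tfrac12\mathsf B(\beta,\beta)+\E\Theta(\nu^N_T),
\end{equation}
where $\mathsf B$ is the symmetric bilinear form with
\[
\mathsf B(\beta,\beta)=\|\beta\|_N^2+\|\cI\beta\|_N^2+\|\vp(\beta)\|^2+\frac2N\sum_i\E|(\cI\beta^i)_T|^2.
\]
Let $\mu^N$ be the empirical measure of the $\xi^i$. Put $\Upsilon^i:=\partial_\mu\Theta(\mu^N)(\xi^i)$, so that $\nabla J_N(0)^i_t=\Upsilon^i$. Let $e_1$ be the first coordinate vector.

\begin{lemma}\label{lem-reduction}
Consider a market in $\mathcal M$. If $\Upsilon^1=0$ a.s., then $J_N(\hb^\fn)=\E\Theta(\mu^N)$. If $\|\Upsilon^1\|_{L^2}\le\epsilon$, then
\[
C\|\vp^\fn\|\ge\E\ip{\Upsilon^1}{e_1}-3\epsilon\|\Upsilon^1\|_{L^2}.
\]
\end{lemma}
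\begin{proof}
Put $\upsilon=\|\Upsilon^1\|_{L^2}$. Strong convexity and \eqref{VIN} give $\|\hb^\fn\|_N\le\upsilon$, which proves the first claim. Next, test \eqref{VIN} with the constant control $-e_1$ for all agents. By monotonicity of the gradient,
\[
\ip{\nabla J_N(\hb^\fn)}{e_1}_N\le-\ip{\nabla J_N(\hb^\fn)}{\hb^\fn}_N\le-\ip{\nabla J_N(0)}{\hb^\fn}_N\le\upsilon^2\le\epsilon\upsilon.
\]
By \eqref{JNexample} and $\Theta\in\mathcal C_\epsilon$, the left side is at least $\mathsf B(\hb^\fn,e_1)+\E\ip{\Upsilon^1}{e_1}-2\epsilon\upsilon$. The term $\mathsf B(\hb^\fn,e_1)$ depends on $\hb^\fn$ only through $\fm_1(\hb^\fn)=\dn^{-1}K_\fn\vp^\fn$. Its absolute value is therefore at most $C\|\vp^\fn\|$.
\end{proof}

\subsection{Functionals that detect sampling errors}
Fix $\chi\in C_c^\infty((0,1)^n)$ with maximum $1$ at a point $v^+$ and minimum $-1$ at a point $v^-$. Put $\bar\chi=|\nabla\chi|^2$. Then
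\begin{equation}\label{bump}
\bar\chi(v^\pm)=0,\qquad|\nabla\chi|^2+|\nabla\bar\chi|^2\le C\bar\chi.
\end{equation}
Fix also $\zeta\in C_c^\infty((-1,1);[0,1])$ with $\zeta(0)=1$, and put $\phi(y,y')=\zeta(y')\,y^2/(1+y^2)$.

Let $s,t\ge0$ with $s+t\le1$. For integers $k\ge1$ and $N\ge2$, set
\[
R=4^kN^{s/q},\quad p=2^{-k}R^{-q},\quad M=\lceil pN^{s+t}\rceil,\quad r=\frac R{\lceil M^{1/n}\rceil},\quad m=\Bigl(\frac p{MN}\Bigr)^{1/2}.
\]
Choose $M$ disjoint open cubes of side $r$ in $(R,2R)^n$. Let $\chi_a,\bar\chi_a,v_a^\pm$ be the copies of $\chi,\bar\chi,v^\pm$ under the translation and dilation that map $(0,1)^n$ onto the $a$th cube. With $\nu(\chi)=\int\chi\,d\nu$, define
\[
\sigma:=\frac p{2M}\sum_{a=1}^M(\delta_{v_a^+}+\delta_{v_a^-}),\qquad S(\nu):=\frac1M\sum_{a=1}^M\phi\Bigl(\frac{\nu(\chi_a)}m,\frac{\nu(\bar\chi_a)}m\Bigr).
\]
We call $(\sigma,S)$ the \emph{block} with parameters $(k,N)$. Constants $C_k,c_k$ may depend on $k$ but not on $N$.

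\begin{lemma}\label{lem-block}
Let $\mu\in\cP_2$ have restriction $\sigma$ to $(R,2R)^n$, and let $E_w,E_u$ be given by \eqref{EE}.\\
{\rm(a)} $0\le S\le1$ and $S(\mu)=0$. For $\mu$-a.e.\ $v$, we have $\partial_\mu S(\nu)(v)=0$ for all $\nu$.\\
{\rm(b)} $|\partial_\mu S|\le C_kN^{E_w/2}$, and $\partial_\mu S$ is $C_kN^{E_u}$-Lipschitz in $(\nu,v)$ for $W_2$. If $s=t=0$, it is $C_kN$-Lipschitz for $W_1$.\\
{\rm(c)} $\E S(\mu^N)\ge(5+(pN)^{-1})^{-1}\ge c_k$. For a fixed block, $\|S(\mu^{N'})\|_{L^2}=O(1/N')$ as $N'\to\infty$, with a constant depending only on the block.
\end{lemma}
\begin{proof}
We have
\[
\partial_\mu S(\nu)(v)=\frac1{Mm}\sum_a\bigl(\partial_1\phi\,\nabla\chi_a(v)+\partial_2\phi\,\nabla\bar\chi_a(v)\bigr),
\]
and at most one summand is non-zero. Part (a) follows from \eqref{bump}. The formula also shows that $\partial_\mu S$ is bounded by $C/(rMm)$ and is $C/(r^2Mm)$-Lipschitz in $v$. It is $C/(r^2Mm^2)$-Lipschitz in $\nu$ for $W_1$.

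For $W_2$ the constant is smaller. Let $\nu_u$ be the law of $Y+u(Y'-Y)$. By \eqref{bump} and the Cauchy--Schwarz inequality,
\[
\Bigl|\frac d{du}\nu_u(\chi_a)\Bigr|+\Bigl|\frac d{du}\nu_u(\bar\chi_a)\Bigr|\le\frac Cr\,\nu_u(\bar\chi_a)^{1/2}\|Y'-Y\|_{L^2}.
\]
The second derivatives of $\phi$ in the $a$th summand vanish unless $\nu_u(\bar\chi_a)\le m$. So the Lipschitz constant for $W_2$ is at most $C/(r^2Mm^{3/2})$. As $m\le1$, this also bounds the Lipschitz constant in $v$.

Up to factors depending on $k$, the numbers $r,M,m$ equal $N^{s/q-t/n}$, $N^t$ and $N^{-(1+s+t)/2}$. Since $s+t\le1$, we have $h=(1+s-t)/2$ in \eqref{EE}. Hence $rMm\ge c_kN^{-E_w/2}$ and $r^2Mm^{3/2}\ge c_kN^{-E_u}$. If $s=t=0$, then also $r^2Mm^2\ge c_k/N$. This proves (b).

For (c), note that $\mu^N(\bar\chi_a)=0$ a.s. The variable $\chi_a(\xi^1)$ takes each of the values $\pm1$ with probability $p/(2M)$ and is zero otherwise. So $U=\mu^N(\chi_a)/m$ satisfies
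\[
\E U^2=1,\qquad\E U^4\le3+\frac M{pN}\le4+\frac1{pN}.
\]
The lower bound follows from $1=(\E U^2)^2\le\E[U^2/(1+U^2)]\,\E[U^2+U^4]$ and $pN\ge2^{-k}4^{-qk}$. Finally, $\E S(\mu^{N'})^2\le\E|\mu^{N'}(\chi_1)/m|^4=O((N')^{-2})$.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{th-sharp}
Let $n\ge1$, $q\ge2$ and a rational $\dn>0$ be fixed.\\
{\rm(i)} There is $c>0$ such that, for all large $N$,
\[
\sup_{\mathcal M}|J^1_1(\hb^\fn)-\cJ(\hb^1)|\ge cN^{-\kv},\qquad\sup_{\mathcal M}\|\vp^\fn-\pi\|^2\ge cN^{-\ks}.
\]
{\rm(ii)} For every positive sequence $\omega_N\to0$, there is a single market in $\mathcal M$ with $|J^1_1(\hb^\fn)-\cJ(\hb^1)|\ge\omega_NN^{-\kv}$ for infinitely many $N$. There is also a single market in $\mathcal M$ with $\|\vp^\fn-\pi\|^2\ge\omega_NN^{-\ks}$ for infinitely many $N$.\\
{\rm(iii)} For the subfamily in which $\Theta$ is $W_1$-regular, {\rm(i)} and {\rm(ii)} hold with both exponents equal to $1$.
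\end{theorem}
\begin{proof}
Fix $(s,t)$ and a finite or infinite sequence $N(1)<N(2)<\cdots$. Let $(\sigma_k,S_k)$ be the block with parameters $(k,N(k))$. The cubes $(R,2R)^n$ of different blocks are disjoint. Let $\mu$ be the sum of all $\sigma_k$ and of their reflections through the origin, with the remaining mass placed at $0$. Then $\mu$ is centered, $M_q(\mu)^q\le2(2\sqrt n)^q$, and Lemma~\ref{lem-block} applies to every block.

We take $\Theta=\sum_k\epsilon_k\Theta_k$. The functionals $\Theta_k$, specified below, will belong to $\mathcal C_{C_k}$ and satisfy $\Theta_k(\delta_0)=0$ and $\partial_\mu\Theta_k(\delta_0)(0)=0$. Choose $\epsilon_k>0$, independently of the sequence $(N(k))$, with $\sum_k\epsilon_kC_k\le\epsilon$. Then the series and its derivative converge uniformly on bounded sets, and $\Theta\in\mathcal C_\epsilon$. In each case, Lemma~\ref{lem-block}(a) shows that the market belongs to $\mathcal M$.

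\medskip\noindent
{\bf First step: the cost.}
Let $(s,t)$ be a vertex at which $E_u=\kv$, and put $\Theta_k=N(k)^{-\kv}S_k$. By Lemma~\ref{lem-block}, $\Theta_k\in\mathcal C_{C_k}$ and $\Upsilon^1=0$. All $S_k$ are non-negative, so for $N=N(k)$ Lemma~\ref{lem-reduction} gives
\[
J^1_1(\hb^\fn)-\cJ(\hb^1)=\E\Theta(\mu^N)\ge\epsilon_kc_kN^{-\kv}.
\]
A single block with $N(1)=N$ proves the first half of (i). For (ii), choose $N(k)$ so large that $\omega_{N(k)}\le\epsilon_kc_k$.

\medskip\noindent
{\bf Second step: the price.}
Let $(s,t)$ be a vertex in \eqref{vertices} at which $\max(E_w,E_u)=\ks$. Since $2-2/q\ge1$, we may choose it with $s\le\frac12$. We take each $N(k)$ large enough that $pN(k)\ge1$ in its block. Put $\gamma=14\sqrt n$, $h_k=\gamma N(k)^{-\ks/2}$ and $\bar\nu=\int\ip{v}{e_1}\nu(dv)$, and define
\[
\Theta_k(\nu)=h_k^2S_k(\nu)\sin(\bar\nu/h_k).
\]
Its derivative is
\[
\partial_\mu\Theta_k(\nu)(v)=h_k^2\,\partial_\mu S_k(\nu)(v)\sin(\bar\nu/h_k)+h_kS_k(\nu)\cos(\bar\nu/h_k)\,e_1.
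\]
By Lemma~\ref{lem-block}(b), this has Lipschitz constant at most
\[
h_k^2\operatorname{Lip}(\partial_\mu S_k)+2h_k\sup|\partial_\mu S_k|+1\le C_k.
\]
We also require $\gamma\sum_k\epsilon_k\le\epsilon$. By Lemma~\ref{lem-block}(a),
\[
\Upsilon^1=\sum_k\epsilon_kh_kS_k(\mu^N)\cos(\overline{\mu^N}/h_k)\,e_1,\qquad|\Upsilon^1|\le\epsilon.
\]

Let $N=N(k)$. The $k$th term has norm at most $\epsilon_kh_k$. Since $\mu$ is centered and $Nh_k^2\ge\gamma^2\ge12M_2(\mu)^2$, Lemma~\ref{lem-block}(c) gives
\[
\E\bigl[S_k(\mu^N)\cos(\overline{\mu^N}/h_k)\bigr]\ge\frac16-\frac{M_2(\mu)^2}{2Nh_k^2}\ge\frac18.
\]
The earlier terms are $O(1/N(k))$ in $L^2$, with a constant depending only on the earlier blocks, whereas $h_k\ge N(k)^{-1/2}$. The later terms are bounded by $\sum_{k'>k}\epsilon_{k'}h_{k'}$. We can therefore choose $(N(k))$ inductively, growing so fast that for every $k$ the other terms have total $L^2$ norm at most $\epsilon_kh_k/100$. Lemma~\ref{lem-reduction} then yields
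\[
C\|\vp^\fn\|\ge\Bigl(\frac18-\frac1{100}-\frac3{100}\cdot\frac{101}{100}\Bigr)\epsilon_kh_k\ge\frac{\epsilon_kh_k}{20}.
\]
As $\pi=0$, we obtain $\|\vp^\fn-\pi\|^2\ge c\,\epsilon_k^2N^{-\ks}$ for $N=N(k)$. A single block gives the second half of (i). For (ii), require in addition that $\omega_{N(k)}\le c\,\epsilon_k^2$.

\medskip\noindent
{\bf Third step: the $W_1$-regular case.}
Repeat both constructions with $s=t=0$ and with both exponents replaced by $1$. By Lemma~\ref{lem-block}(b), the derivatives of $\Theta_k$ are then $C_k$-Lipschitz for $W_1$. This proves (iii).
\end{proof}

\section{Conclusion and discussion}\label{sec-end}
Under the convexity assumptions of the model, the size of the cooperative population is no obstacle to existence or uniqueness of the equilibrium. The price depends affinely on the planner's orders, so her problem stays strongly convex whatever her market share. For bounded population ratios, the errors due to market clearing are of order $1/N$ in mean square. The slower worst-case rates \eqref{exponents} come from the dependence of the cooperative costs on the empirical distribution of positions.

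Several questions remain. We have not determined the correct logarithmic factors in the borderline cases, and our constants are not claimed to be uniform as $N_1/N_2\to\infty$. The examples of Section~\ref{sec-sharp} have zero volatility and atomic initial laws, so non-degenerate idiosyncratic noise may allow better exponents. Finally, the quadratic costs of the price takers are essential to our argument. With more general costs the price would no longer be affine in the orders, and the planner's problem might lose its convexity.

\end{document}
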